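\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bl}{\bm{l}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tref}{t_{\mathrm{ref}}}

\begin{document}

\title{Information Loss without Chaos in a Bimolecular Reaction Network for an Open Set of Rate Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Matsumoto and Sasa argued that a chemical master equation loses two-time mutual information at the Kolmogorov--Sinai rate, provided that its stationary distributions converge to a measure obeying Pesin's identity. We show that Pesin's identity cannot be dropped, even for elementary reactions with generic rate constants. We construct an irreducible bimolecular network for which, on an open set of rate constants, the stationary distributions converge and the loss rate has a positive macroscopic limit, although the rate equation has zero topological entropy. We also prove that the Kolmogorov--Sinai entropy is a lower bound on the loss rate whenever the stationary distributions have finite entropy and converge to a compactly supported invariant measure with nondegenerate noise.
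\end{abstract}

\maketitle

{\it Introduction.---}
Chemical chaos is defined through a deterministic rate equation, but a reactor of finite size $V$ follows a Markov jump process. It is natural to look for a signature of chaos in the jump process itself. Matsumoto and Sasa~\cite{MS} recently proposed one: the rate at which the stationary process loses mutual information between two times. They argued that this rate becomes the Kolmogorov--Sinai (KS) entropy when $V\to\infty$ is followed by $t\to\infty$, and they supported this law by simulating a three-species model.

Their argument has two steps. A Gaussian approximation turns the loss rate into the sum of the positive Lyapunov exponents, averaged over the limit $\mu$ of the stationary distributions. Pesin's identity, assumed for $\mu$, turns this sum into the entropy. Measures selected by weak noise are expected to obey that identity in typical systems~\cite{ER}, so the assumption may seem harmless. This raises a definite question: does the law hold for every irreducible mass-action network, at least for almost all rate constants?

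The known exceptions to Pesin's identity leave this question open. A zero-noise limit can sit on the saddle of a figure-eight attractor, where it has a positive exponent and no entropy~\cite{CY}. More generally, weak noise concentrates near the saddles of an attracting heteroclinic cycle~\cite{SH,Bakhtin,BCP}. However, a generic perturbation destroys any cycle between fixed points. The usual ways to protect one are extinction faces~\cite{ML} and symmetry~\cite{AGH}. An extinction face traps the jump process, and symmetry requires equalities between rate constants. General methods for approximating a flow by reactions~\cite{Wilhelm,Plesa} do not resolve this, since they guarantee only features that survive small perturbations.

In this Letter, we answer the question in the negative. We construct a bimolecular network whose rate equation has zero topological entropy and whose loss rate converges to an explicit positive number. Both properties persist when all rate constants are varied independently. We know of no earlier robust example. We also prove the half of the law that does not need Pesin's identity: under a nondegeneracy condition stated below, the loss rate is at least the KS entropy.

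The construction rests on a familiar fact. A catalyst that accelerates both directions of a balanced reaction does not move the steady state, although it can change its stability. Such a steady state defines an invariant subspace at positive concentrations, without any tuning. We use two oscillators of this kind and a bistable switch that supplies their catalysts. In each state of the switch, one oscillator is unstable. It amplifies molecular noise for a time of order $\ln V$ and then flips the switch. The system therefore amplifies noise almost all the time, while its macroscopic motion only alternates between two saddles.

{\it Setup.---}
Consider a mass-action network with stoichiometric vectors $\bnu_r$ and macroscopic rates $a_r(\bx)$. We fix any conserved quantities and let $\bx$ consist of $d$ independent concentrations. The process $\bX_t$, assumed nonexplosive, has generator
\begin{equation}
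\cL f(\bx)=V\sum_r a_r^{(V)}(\bx)\,[f(\bx+\bnu_r/V)-f(\bx)],
\end{equation}
where $a_r^{(V)}=a_r+O(1/V)$, and a stationary distribution $\pi_V$. The rate equation $\dot\bx=\bm F=\sum_r\bnu_ra_r$ has flow $\bm\phi_t$, linearized propagator $\bm\Phi(t,\tau)$, and Lyapunov exponents $\lambda_i(\bx)$. The diffusion matrix is $\bm D=\sum_ra_r\bnu_r\bnu_r^{\mathsf T}$.

We use two standard results, valid on bounded time intervals and uniformly for orbits in a compact set~\cite{EK,DN}. First, the probability that $\bX_t$ deviates from $\bm\phi_t(\bX_0)$ by a fixed amount is at most $e^{-cV}$ for large $V$. Second, if $\bX_0=\bx_V\to\bx$, then $\sqrt V[\bX_t-\bm\phi_t(\bx_V)]$ converges in law to the Gaussian Markov process $\bm Z_t$ of the linear noise approximation, with covariance
\begin{equation}
\bm\Sigma_t(\bx)=\int_0^t\bm\Phi(t,\tau)\bm D(\bm\phi_\tau(\bx))\bm\Phi(t,\tau)^{\mathsf T}d\tau .
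\label{eq:cov}
\end{equation}
The letters $c,C$ denote positive constants independent of $V$.

Our network is designed to approximate the system
\begin{align}
\dot\xi_j&=(\Omega+\sigma_j)\,[\xi_j-2\zeta_j-\beta(\varrho_j)\xi_j],\notag\\
\dot\zeta_j&=\Omega\,[\xi_j-\zeta_j-\beta(\varrho_j)\zeta_j],\qquad j=1,2,\notag\\
\dot s&=K\,[\psi(s)-\varrho_1+\varrho_2].
\label{eq:model}
\end{align}
Here $\sigma_1=s-\frac14$, $\sigma_2=-s-\frac14$, $\varrho_j=(\xi_j-\zeta_j)^2+\zeta_j^2$, $K=10^3$, and $\Omega$ is large. The smooth function $\beta\ge0$ equals $0$ on $[0,3]$ and $4$ on $[4,\infty)$. The smooth odd function $\psi$ equals $s$ on $[0,\frac12]$ and satisfies $0<\psi\le1$ on $(0,1)$, $\psi'(1)<0$, $\psi<0$ on $(1,\infty)$, and $\psi\le-50$ on $[2,\infty)$.

Introduce $\bu\in[0,1]^5$ by $\xi_j=6u_{2j-1}-3$, $\zeta_j=6u_{2j}-3$, and $s=(\Omega-\frac14)(2u_5-1)$. Equation~\eqref{eq:model} becomes $\dot u_i=c_if_i$, with $c_1=u_5$, $c_3=1-u_5$, and $c_2=c_4=c_5=1$. The function $f_i$ depends only on the variables indexed by $J_i$, where $J_1=J_2=\{1,2\}$, $J_3=J_4=\{3,4\}$, and $J_5=\{1,\dots,5\}$. We have $\varrho_j\le45$ on the square $|\xi_j|,|\zeta_j|\le3$ and $\varrho_j>4$ on its boundary. Hence $f_i>0$ at $u_i=0$ and $f_i<0$ at $u_i=1$. For large $L$, the functions
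\begin{equation}
G_i^+=\frac{Lu_i+f_i}{2L},\qquad G_i^-=\frac{L(1-u_i)-f_i}{2L}
\end{equation}
thus take values in $(0,1)$, and $f_i=2L[(1-u_i)G_i^+-u_iG_i^-]$.

The network contains eight families of $V$ molecules each. Five are carriers. Carrier $i$ has forms $A_i$ and $\bar A_i$, and carriers $1$ and $3$ also have activated forms $A_i^*$ and $\bar A_i^*$. The fraction of carrier $i$ in unbarred forms is $u_i$. The other three families are sensors, one for each distinct set $J$ above, with forms $M_{\bl}$, $\bl\in\{0,\dots,n\}^J$. For $i\in J$, the sensor reactions and their nominal rate constants are
\begin{align}
M_{\bl}+A_i&\to M_{\bl+\bm e_i}+A_i, &&(n-l_i)/\varepsilon,\notag\\
M_{\bl}+\bar A_i&\to M_{\bl-\bm e_i}+\bar A_i, &&l_i/\varepsilon .
\label{eq:sensor}
\end{align}
Activated forms catalyze the same steps as their unstarred counterparts, and reactions with zero constant are omitted. In the remaining reactions, $M_{\bl}$ belongs to the sensor of $J_i$, $G_i^\pm$ is evaluated at $\bl/n$, and the forward constant is listed first. For $i=2,4,5$,
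\begin{equation}
\bar A_i+M_{\bl}\rightleftharpoons A_i+M_{\bl},\qquad 2LG_i^+,\ 2LG_i^- .
\end{equation}
For $i=1,3$, with catalysts $C_1=A_5$ and $C_3=\bar A_5$,
\begin{align}
\bar A_i+M_{\bl}&\rightleftharpoons\bar A_i^*+M_{\bl}, &&G_i^+/\varepsilon,\ (1-G_i^+)/\varepsilon,\notag\\
A_i+M_{\bl}&\rightleftharpoons A_i^*+M_{\bl}, &&G_i^-/\varepsilon,\ (1-G_i^-)/\varepsilon,\notag\\
\bar A_i^*+C_i&\rightleftharpoons A_i^*+C_i, &&2L,\ 2L .
\label{eq:cat}
\end{align}

Every reaction has two reactants, from different families, and two products. In particular, $a_r^{(V)}=a_r$. For all positive rate constants and integer $V\ge1$, the process is irreducible: any state is reached by arranging first the sensors, then carriers $1$ and $3$, and then the other carriers. Each $-\bnu_r$ is also a stoichiometric vector. These vectors generate $\mathbb Z^d$, so $\bm D$ is positive definite wherever all concentrations are positive.

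{\it Key Quantity.---}
Let $\bX_0$ have distribution $\pi_V$ and fix $\tref>0$. For $t>\tref$, the information loss of Ref.~\cite{MS} is
\begin{equation}
\Delta I^{(V)}(t)=I(\bX_{\tref};\bX_0)-I(\bX_t;\bX_0),
\end{equation}
and the law in question is
\begin{equation}
\lim_{t\to\infty}\lim_{V\to\infty}\frac{\Delta I^{(V)}(t)}{t-\tref}=h_{\rm KS}(\mu).
\label{eq:law}
\end{equation}
If $\pi_V$ has finite Shannon entropy, stationarity and the Markov property give
\begin{align}
\Delta I^{(V)}(t)&=H(\bX_t\mid\bX_0)-H(\bX_{\tref}\mid\bX_0)\notag\\
&=I(\bX_{t-\tref};\bX_t\mid\bX_0).
\label{eq:cmi}
\end{align}
We compare this with two deterministic quantities,
\begin{equation}
S(t)=\frac12\int\ln\det\bm\Sigma_t\,d\mu,\qquad
\kappa=\int\sum_{\lambda_i>0}\lambda_i\,d\mu .
\end{equation}
Ruelle's inequality states that $h_{\rm KS}(\mu)\le\kappa$ for every compactly supported invariant measure~\cite{Ruelle}. Pesin's identity is the case of equality.

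{\it Main Result.---}
We begin with lower bounds for a general network.

\begin{theorem}
Suppose that the $\pi_V$ have finite entropy and converge weakly to an invariant measure $\mu$ with compact support, on which $\bm D$ is positive definite. Then, for $t>\tref$,
\begin{equation}
\liminf_{V\to\infty}\Delta I^{(V)}(t)\ge S(t)-S(\tref)\ge\kappa\,(t-\tref),
\label{eq:lower}
\end{equation}
and, for all $t>0$,
\begin{equation}
S(t)\ge\frac12\int\Bigl[\ln\det\bm D+\sum_{i=1}^d\ln\int_0^te^{2\lambda_i\tau}d\tau\Bigr]d\mu .
\label{eq:ou}
\end{equation}
\end{theorem}

Equation~\eqref{eq:ou} is proved in the End Matter. It is an equality for independent reactions $\varnothing\rightleftharpoons X_i$. If $m_0$ is the $\mu$-average of the number of zero exponents, it implies
\begin{equation}
S(t)\ge\kappa t+\frac{m_0}{2}\ln t-C\qquad(t\ge1).
\label{eq:log}
\end{equation}
When $\mu$ gives no weight to fixed points, the flow direction makes $m_0\ge1$. Reference~\cite{MS} proposes a correction $(\alpha_0/2)\ln t+O(1)$ to linear growth, with an undetermined $\alpha_0>0$. For such $\mu$, any correction of this form must have $\alpha_0\ge1$.

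To prove Eq.~\eqref{eq:lower}, put $\tau=t-\tref$ and condition the last expression in Eq.~\eqref{eq:cmi} on $\bX_0=\bx_V\to\bx$. Mutual information is unchanged by centering and rescaling, and it is lower semicontinuous under convergence in law~\cite{Posner}. Its lower limit is therefore at least
\[
I(\bm Z_\tau;\bm Z_{\tau+\tref})=\frac12\ln\frac{\det\bm\Sigma_{\tau+\tref}(\bx)}{\det\bm\Sigma_{\tref}(\bm\phi_\tau(\bx))}.
\]
Skorokhod's representation of $\pi_V\to\mu$, Fatou's lemma, and the invariance of $\mu$ give the first inequality. By data processing, the displayed quantity is nonincreasing in $\tref$ at fixed $\tau$. Hence $k[S(\tref+\tau)-S(\tref)]\ge S(\tref+k\tau)-S(\tref)$ for every integer $k\ge1$. Letting $k\to\infty$ and using Eq.~\eqref{eq:log} gives the second inequality.

Under the hypotheses of Theorem~1, Pesin's identity is thus necessary for Eq.~\eqref{eq:law}. Our main theorem shows that it can fail robustly.

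\begin{theorem}
There are $\Omega,L,n,\varepsilon$ such that the network \eqref{eq:sensor}--\eqref{eq:cat} has the following properties for all rate constants in an open neighborhood of the nominal ones.

(a) Every ergodic invariant measure of the rate equation is carried by one of three fixed points or one of at most two periodic orbits, all at positive concentrations. Hence every KS entropy, and the topological entropy, is zero.

(b) Two of the fixed points, $P_1$ and $P_2$, are saddles. The sum $\Lambda_j$ of the positive exponents at $P_j$ lies in $(0.7,0.8)$, and
\begin{equation}
\pi_V\to\mu=\frac{\Lambda_2\,\delta_{P_1}+\Lambda_1\,\delta_{P_2}}{\Lambda_1+\Lambda_2}.
\label{eq:mu}
\end{equation}

(c) For $t>\tref$, $\Delta I^{(V)}(t)\to S(t)-S(\tref)$, and
\begin{equation}
\lim_{t\to\infty}\lim_{V\to\infty}\frac{\Delta I^{(V)}(t)}{t-\tref}=\frac{2\Lambda_1\Lambda_2}{\Lambda_1+\Lambda_2}>0.7 .
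\label{eq:main}
\end{equation}
\end{theorem}

The stationary distributions converge, the noise is nondegenerate, and the Gaussian formula of Ref.~\cite{MS} is exact in the limit. Only the identification with the KS entropy fails.

The proof is in the End Matter; here we give the step that makes it robust. Call carriers $2j-1$ and $2j$, together with their sensor, oscillator $j$. The only outside species that acts on it is the catalyst in the last line of Eq.~\eqref{eq:cat}. Freeze this catalyst at concentration $1/2$ and take a steady state of the oscillator. The catalyzed pair is the only reaction that changes $u_{2j-1}$, so its net flux vanishes there. This flux is proportional to the catalyst concentration, so the same state is steady at every catalyst concentration. If $\by_j$ is the deviation of the oscillator from this state, then
\begin{equation}
\dot\by_j=\bm B_j(\bx)\,\by_j
\label{eq:inv}
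\end{equation}
for a polynomial matrix $\bm B_j$. Changing the rate constants moves the subspace $\by_j=0$ but leaves it invariant. We shall see that $P_2$ is a sink within $\by_2=0$, and that the unstable manifold of $P_1$ lies in its basin there. Such a connection persists, and so does the return connection within $\by_1=0$.

{\it Concluding remarks.---}
A positive macroscopic loss rate does not imply chaos, and excluding a null or meager set of rate constants does not restore Eq.~\eqref{eq:law}. Multiplying all constants by a common factor gives any positive value in Eq.~\eqref{eq:main}. Running our network independently beside a chaotic network that obeys Eq.~\eqref{eq:law} adds this value to the loss rate and nothing to the entropy.

The example has two limitations. It is large, and we have not estimated its number of species. It is also robust only to changes of rate constants: an added uncatalyzed version of the last reaction in Eq.~\eqref{eq:cat} would in general break Eq.~\eqref{eq:inv}. It does not contradict the simulations of Ref.~\cite{MS}. Whether Eq.~\eqref{eq:law} holds for almost all rate constants in irreducible three-species networks is not settled here.

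\clearpage
\onecolumngrid
\begin{center}{\large\bfseries End Matter\par}\end{center}
\twocolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}

\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:ou}}}

By ergodic decomposition, we may take $\mu$ ergodic. For an orthogonal matrix $\bm U_0$, write $\bm\Phi(t,0)\bm U_0=\bm U_t\bm T_t$, with $\bm U_t$ orthogonal and $\bm T_t$ upper triangular with positive diagonal. This defines a flow on pairs $(\bx,\bm U)$, to which $\mu$ has an ergodic lift. We have $(\bm T_t)_{ii}=\exp\int_0^t\omega_i$, where $\omega_i=(\bm U^{\mathsf T}\nabla\bm F\,\bm U)_{ii}$. The means of the $\omega_i$ under the lift are the exponents $\lambda_i$, in some order~\cite{JPS}.

For a positive definite matrix $\bm M$, let
\[
\delta_i(\bm M)=\min\{\bm w^{\mathsf T}\bm M\bm w:\ w_i=1,\ w_k=0\text{ for }k<i\}.
\]
These are successive Schur complements, so $\prod_i\delta_i(\bm M)=\det\bm M$. As a minimum of linear functions, $\delta_i$ is superadditive (Bergstr\"om's inequality). Also, $\delta_i(\bm T\bm M\bm T^{\mathsf T})=T_{ii}^2\delta_i(\bm M)$ for invertible upper triangular $\bm T$. Applying these facts to $\bm U_t^{\mathsf T}\bm\Sigma_t\bm U_t$ in Eq.~\eqref{eq:cov} gives
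\[
\ln\det\bm\Sigma_t\ge\sum_i\ln\int_0^te^{2\int_\tau^t\omega_i}\,d_i(\tau)\,d\tau,
\]
where $d_i=\delta_i(\bm U^{\mathsf T}\bm D\bm U)$. Let an overline denote the average over $\tau\in[0,t]$ with weight proportional to $e^{2\lambda_i(t-\tau)}$. By Jensen's inequality, the $i$th term is at least
\[
\ln\int_0^te^{2\lambda_i\tau}d\tau+\overline{2\textstyle\int_\tau^t(\omega_i-\lambda_i)+\ln d_i(\tau)} .
\]
Under the lifted measure, $\omega_i-\lambda_i$ has mean zero and $d_i$ is stationary. Since $\sum_i\ln d_i=\ln\det\bm D$, Eq.~\eqref{eq:ou} follows.

\section{Derivation of the reduced equation}

We choose $\Omega$, $L$, $n$, $\varepsilon$, and the neighborhood of rate constants, in this order. Let $\mathcal G$ be the global attractor, that is, the union of the orbits that remain in the compact concentration polytope for all positive and negative times.

Besides $\bu$, the state has fast coordinates $\bv$: the concentrations of the sensor forms and of the activated forms. At the nominal constants, a sensor molecule is equivalent to $n$ binary sites for each $i\in J$. Each site is refreshed at rate $1/\varepsilon$ and is then occupied with probability $u_i$. For frozen $\bu$, the sensor concentrations therefore relax to
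\[
b_{\bl}(\bu)=\prod_{i\in J}\binom n{l_i}u_i^{l_i}(1-u_i)^{n-l_i}.
\]
The fast equations for $\bar A_i^*$ and $A_i^*$ are linear with decay rate $1/\varepsilon$. These concentrations relax to $(1-u_i)\hat G_i^+$ and $u_i\hat G_i^-$, where $\hat G=\sum_{\bl}G(\bl/n)b_{\bl}$ is the Bernstein polynomial of $G$. On the resulting graph $\bv=\bv_0(\bu)$,
\[
\dot u_i=2Lc_i\,[(1-u_i)\hat G_i^+-u_i\hat G_i^-].
\]
Bernstein polynomials of smooth functions converge in $C^1$, so this field tends to Eq.~\eqref{eq:model} in $C^1$ as $n\to\infty$.

Since $\dot\bu$ is bounded independently of $\varepsilon$, we have $\bv=\bv_0(\bu)+O(\varepsilon)$ on $\mathcal G$. Thus $s\dot s<0$ on $\mathcal G$ if $|s|\ge2$, which forces $|s|<2$. The $c_i$ are then bounded below, and the signs of $f_i$ at the faces confine $\bu$ to the interior of a fixed closed cube $\mathcal C\subset(0,1)^5$. For small $\varepsilon$, all concentrations are positive on $\mathcal G$. Global attractors are upper semicontinuous in parameters, so these conclusions hold for nearby rate constants.

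Near $\xi_j=\zeta_j=0$, the reduced oscillator has a nondegenerate steady state. By the implicit function theorem, it continues to the full oscillator for small $\varepsilon$ and nearby constants. We use this state to define $\by_j$ in Eq.~\eqref{eq:inv}.

Multiply $\dot\bu$ by a smooth function of $\bu$ that equals $1$ on $\mathcal C$ and has compact support in $(0,1)^5$. This preserves the orbits in $\mathcal G$ and the invariance of $\by_j=0$. We now use the slow manifold theorem~\cite{Fenichel}. It applies to a smooth fast--slow system with such a cutoff, when the fast linearization along $\bv_0$ has its spectrum uniformly in the left half-plane. For small $\varepsilon$, the orbits that stay near the graph of $\bv_0$ for all times then fill a graph over $\bu$. This graph tends to $\bv_0$ in $C^1$ as $\varepsilon\to0$ and the other parameters tend to their nominal values.

The graph contains $\mathcal G$. The same theorem applies to the system restricted to $\by_j=0$, and the graph obtained there must lie in the first one. Hence $\by_j=0$ on the graph whenever $(\xi_j,\zeta_j)$ takes its steady value. Translate that value to the origin. The motion on $\mathcal G$ is then governed by a five-dimensional field that is arbitrarily $C^1$-close to Eq.~\eqref{eq:model} and keeps both subspaces $\xi_j=\zeta_j=0$ invariant. In particular, the error in $(\dot\xi_j,\dot\zeta_j)$ is an arbitrarily small multiple of $|\xi_j|+|\zeta_j|$.

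\section{Derivation of \NoCaseChange{Theorem 2(a)}}

Put $p=\xi_j-\zeta_j$ and $q=\zeta_j$. Where $\beta=0$, Eq.~\eqref{eq:model} reads $\dot p=-\Omega q+\sigma_j(p-q)$, $\dot q=\Omega p$. Define the amplitude
\[
z_j=p^2+q^2+\frac{\sigma_j}{\Omega}(q^2-pq).
\]
Differentiation gives $\dot z_j=[\sigma_j+O(1/\Omega)]z_j$ for $|s|\le2$. The damping adds $-\beta\Omega[2+O(1/\Omega)]z_j\le0$. With $\eta=10^{-3}$, we can therefore arrange that the reduced equation satisfies
\begin{gather}
\dot z_j\le(\sigma_j+\eta)z_j,\qquad
\dot z_j\ge(\sigma_j-\eta)z_j\ \text{ if }z_j\le2,\notag\\
|\dot s-K[\psi(s)-z_1+z_2]|\le\eta .
\end{gather}
Because $\sigma_1+\sigma_2=-\frac12$, the product $z_1z_2$ decays exponentially. It is bounded in the past on $\mathcal G$, so it vanishes there. We treat orbits of $\mathcal G$ with $z_2=0$ and write $z=z_1$. The other case follows by $s\mapsto-s$.

The axis $z=0$ contains exactly three fixed points $P_1,P_0,P_2$, near $s=1,0,-1$. Along the axis, $P_0$ repels and the others attract. Put $e=s-z$ and $\delta=10^{-2}$, and define
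\[
\mathcal R=\{|e|\le\delta,\ z\le\tfrac13\},\qquad
\mathcal T=\{e\le-\delta,\ s\le\tfrac12\}.
\]
Let $\mathcal N$ be the complement of $\mathcal R\cup\mathcal T$. When $|e|=\delta$ and $|s|\le\frac12$, we have $|\dot e-Ke|<1$, so $|e|$ increases. On the side $z=\frac13$ of $\mathcal R$, $z$ increases. On the side $s=\frac12$ of $\mathcal T$, $s$ decreases. Thus no orbit enters $\mathcal R$ and no orbit leaves $\mathcal T$.

In $\mathcal T$, we have $\dot s\le-9$ whenever $s\ge-\frac12$. Every orbit there eventually has $s<-\frac12$, so $z\to0$ and it tends to $P_2$. An orbit that stays in $\mathcal T$ for all negative times has $s\le-\frac12$ throughout. It then has $z=0$ and equals $P_2$.

In $\mathcal N$, the inequality $s\le0.3$ implies $z<\frac13$ and $e>\delta$, hence $\dot s\ge9$. Where $s\ge0.3$, we have $\dot z\ge0.04z$ if $z\le2$, and $\dot s\le-9$ if $z\ge2$. An orbit with $z>0$ therefore cannot remain in $\mathcal N$, and it enters $\mathcal T$. The same inequalities show that an orbit lying in $\mathcal N$ for all large negative times has $s\ge0.3$ at those times and $z\to0$ in the past. It thus comes from $P_1$.

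In $\mathcal R$, $z$ grows exponentially if $z\ge\frac14+2\delta$ and decays exponentially if $z\le\frac14-2\delta$. An orbit that never leaves $\mathcal R$ thus tends to $P_0$ or stays in the rectangle $|e|\le\delta$, $|z-\frac14|\le2\delta$. There the polar angle $\theta$ of $(p,q)$ satisfies $\dot\theta=\Omega+O(1)$. With $\theta/\Omega$ as time,
\[
z'=z(e+z-\tfrac14),\qquad e'=Ke-z(e+z-\tfrac14),
\]
up to errors that are periodic in $\theta$ and arbitrarily small, together with their derivatives in $(z,e)$. The symmetric part of the Jacobian has diagonal entries at least $0.2$ and $999$, and off-diagonal entries at most $0.015$ in modulus. It is positive definite, so distinct solutions in the rectangle separate exponentially. At most one solution stays for all later $\theta$. It equals its own shift by $2\pi$ and is a linearly unstable periodic orbit.

The only recurrent orbits are therefore $P_0,P_1,P_2$ and at most one periodic orbit in each subspace. Poincar\'e recurrence and the variational principle for entropy give Theorem~2(a).

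We record three consequences. Let $\Gamma$ be the union of the orbits of $\mathcal G$ that never meet $\mathcal R$ or its mirror image.

(i) The set $\Gamma$ is the union of the unstable manifolds of $P_1$ and $P_2$. Its nonconstant orbits go from $P_1$ to $P_2$ with $\by_1\ne0=\by_2$, or from $P_2$ to $P_1$ with $\by_2\ne0=\by_1$. Transit times between given neighborhoods of the saddles are bounded, because a compact fundamental domain of each unstable manifold lies in the basin of a sink of the invariant subspace.

(ii) The set $\Gamma$ is asymptotically stable and has a dense basin. Indeed, the strict crossing inequalities above make it an attractor within $\mathcal G$. An attractor within an attractor is an attractor, and every $\omega$-limit set lies in a given attractor or in its dual repeller~\cite{Conley}. Within the dual repeller of $\Gamma$, the point $P_0$ is an attractor whose dual consists of the periodic orbits. A point outside the basin of $\Gamma$ thus converges to $P_0$ or to a periodic orbit. These are linearly unstable, so such points form a null set.

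(iii) The Jacobian at $P_1$ is block triangular. The block $\bm B_1(P_1)$ has a nonreal pair of eigenvalues with real part $\Lambda_1/2$ arbitrarily close to $3/8$, and $\bm B_2(P_1)$ has a pair with real part close to $-5/8$. One further eigenvalue is close to $K\psi'(1)<0$. All others have real parts below $-c/\varepsilon$. The same holds at $P_2$ with the indices exchanged.

\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:mu}}}

We first show that every neighborhood $\mathcal U$ of $\Gamma$ satisfies
\begin{equation}
\pi_V(\mathcal U^c)\le Ce^{-cV},
\label{eq:conc}
\end{equation}
by an argument of Freidlin--Wentzell type~\cite{FW}. Shrink $\mathcal U$ to an open set with $\bm\phi_T(\overline{\mathcal U})\subset\mathcal U$ for some $T$. From $\mathcal U$, the probability that $\bX_T\notin\mathcal U$ is at most $e^{-c_0V}$.

From any state, the process reaches a fixed compact interior neighborhood of $\mathcal G$ in a fixed time, with probability tending to one. By (ii), finitely many points of the basin form an $\epsilon$-net of this neighborhood. A prescribed sequence of at most $C\epsilon V$ reactions leads to within $O(1/V)$ of one of them. All jump rates along the way are of order $V$. For small $\epsilon$, the sequence thus occurs within unit time with probability at least $\frac12e^{-C'\epsilon V}$, where $C'$ does not depend on $\epsilon$. The process then follows the flow into $\mathcal U$. Hence there is an integer $k$ such that $\bX_{kT}\in\mathcal U$ with probability at least $e^{-c_0V/2}$ from every state. Balancing the stationary flows into and out of $\mathcal U$ over time $kT$ gives $\pi_V(\mathcal U^c)e^{-c_0V/2}\le ke^{-c_0V}$, which is Eq.~\eqref{eq:conc}.

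Every weak limit of $\pi_V$ is invariant and is carried by $\Gamma$. By (i), it has the form $w_1\delta_{P_1}+w_2\delta_{P_2}$. Fix a convergent subsequence and write $\langle\cdot\rangle$ for stationary averages. It remains to prove $\Lambda_1w_1=\Lambda_2w_2$. We do so by applying $\langle\cL f\rangle=0$ to three functions.

The first function controls $Y=|\by_1|^2|\by_2|^2$. By (iii), the growth rates of $\by_1$ and $\by_2$ near either saddle have sum below $-1/5$ in adapted norms. By (i), the product of the norms of the two propagators of Eq.~\eqref{eq:inv} along any orbit in $\Gamma$ is then at most $Ce^{-t/5}$. By continuity, there is a $T$ with $Y\circ\bm\phi_T\le Y/2$ near $\Gamma$. The smooth function $g=\int_0^TY\circ\bm\phi_t\,dt$ satisfies $\dot g\le-Y/2$ there. Moreover $0\le g\le CY$, so its Hessian vanishes at both saddles. Taylor expansion gives $V\langle\cL g-\dot g\rangle\to0$. With Eq.~\eqref{eq:conc}, this yields
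\begin{equation}
\langle VY\rangle\to0 .
\label{eq:product}
\end{equation}

Next, split $\by_j$ into the unstable and stable spectral components of $\bm B_j(P_j)$. By (iii), these components carry positive definite quadratic forms $R_j$ and $Q_j$ with $\dot R_j=\Lambda_jR_j$ and $\dot Q_j\le-Q_j$ under the linearized flow. Since $\bm D(P_1)>0$, we can scale $Q_1$ down so that
\[
3b:=\sum_ra_r(P_1)\,(R_1-Q_1)(\bnu_r)>0,
\]
where the form acts on the $\by_1$ part of $\bnu_r$. Let $0\le\chi\le1$ be a smooth function equal to $1$ near $P_1$ and supported in a small ball around it. Set
\[
N_1=R_1+(1-2\chi)Q_1,\qquad N_2=R_2+Q_2 .
\]
By (i), points of $\Gamma$ near $P_1$ with $\by_1\neq0$ lie on the local unstable manifold, where $Q_1=o(R_1)$. If the support of $\chi$ is small, then $N_j>0$ at every point of $\Gamma$ with $\by_j\ne0$.

Let $\Theta(x)$ be $\arctan(x/\gamma)$ or $\operatorname{arsinh}(x/\gamma)$, with $\gamma\ge1$. Both satisfy $|\Theta''|\le\Theta'/\gamma$. Put $\rho_j=V(R_j+Q_j)$. A jump changes $VN_j$ by $O(|\by_j|+1/V)$. Taylor expansion and Eq.~\eqref{eq:inv} give
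\begin{gather}
\cL\Theta(VN_j)=\Theta'(VN_j)\Bigl[\cL(VN_j)+O\Bigl(\frac{1+\rho_j}{\gamma}\Bigr)\Bigr],\notag\\
|\cL(VN_j)|\le C(1+\rho_j),
\label{eq:taylor}
\end{gather}
with constants independent of $\gamma$. Near the saddles, $N_j$ has constant coefficients and $\cL(VN_j)=V\dot N_j+\sum_ra_rN_j(\bnu_r)$. By Eq.~\eqref{eq:inv}, the nonlinear part of $\dot N_j$ near $P_j$ is $O(|\bx-P_j||\by_j|^2)$. Given a small $\epsilon>0$, we can thus choose small balls $\mathcal B_j$ around $P_j$, and then a large $\gamma$, so that
\begin{align}
\cL\Theta(VN_1)&\ge\Theta'(VN_1)[(\Lambda_1-\epsilon)\rho_1+b]&&\text{on }\mathcal B_1,\notag\\
\cL\Theta(VN_2)&\le\Lambda_2+\epsilon&&\text{on }\mathcal B_2 .
\label{eq:drift}
\end{align}
We take the balls so small that $\chi$ is constant near the closure of each.

The second function is $\tilde\chi\arctan(VN_1/\gamma)$, where $\tilde\chi\ge0$ is smooth, supported in $\mathcal B_1$, and equal to $1$ near $P_1$. In its image under $\cL$, the terms containing increments of $\tilde\chi$ are bounded and supported away from both saddles, so their averages tend to zero. Since $|VN_1|\le\rho_1$, Eq.~\eqref{eq:drift} gives $\langle\tilde\chi/(\gamma^2+\rho_1^2)\rangle\to0$. Hence, for every fixed $M$,
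\begin{equation}
\pi_V(\mathcal B_1\cap\{\rho_1\le M\})\to0 .
\label{eq:large}
\end{equation}

The third function is
\[
f=\chi h_1+(1-\chi)(\ln V-h_2),\quad h_j=\operatorname{arsinh}(VN_j/\gamma).
\]
It rises by about $\ln V$ near $P_1$ and falls by the same amount near $P_2$. Jumps of $h_j$ are bounded, so
\[
\cL f=\chi\cL h_1-(1-\chi)\cL h_2+(h_1+h_2-\ln V)\cL\chi+O(1).
\]
On a thin neighborhood of $\Gamma$, outside $\mathcal B_1\cup\mathcal B_2$, either $N_1\ge c$ or $N_2\ge c$. In the first case, Eq.~\eqref{eq:taylor} gives $h_1=\ln V+O(1)$, $\cL h_1=O(1)$, and
\[
|h_2|+|\cL h_2|\le C(1+\rho_2)\le C'(1+VY).
\]
The second case is the same with the indices exchanged. Thus $|\cL f|\le C(1+VY)$ on this set, whose probability tends to zero. By Eq.~\eqref{eq:product}, it contributes $o(1)$ to $\langle\cL f\rangle$. The complement of the thin neighborhood also contributes $o(1)$, by Eq.~\eqref{eq:conc} and $|\cL f|\le CV$.

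On $\mathcal B_1$ we have $\cL f=\cL h_1\ge(\Lambda_1-\epsilon)\rho_1/\sqrt{\gamma^2+\rho_1^2}$, and on $\mathcal B_2$ we have $\cL f=-\cL h_2$. Equations~\eqref{eq:drift} and \eqref{eq:large} now give
\[
0\ge(\Lambda_1-\epsilon)w_1-(\Lambda_2+\epsilon)w_2 .
\]
Letting $\epsilon\to0$ yields $\Lambda_1w_1\le\Lambda_2w_2$. Exchanging the saddles gives the reverse inequality and proves Eq.~\eqref{eq:mu}.

\section{Derivation of \NoCaseChange{Eq.~\eqref{eq:main}}}

Convergence in law does not by itself give convergence of entropies. We supply the missing regularity by Nash's method~\cite{Nash}.

Start the process at $\bx_V$ in a small neighborhood of $\Gamma$, and fix $0<t_0<t_1$. Let $p_t$ be the law of $V\bX_t$ on $\mathbb Z^d$. Let $q_r(\bm n)$ be the jump rates, set to zero outside the state space. Summation by parts gives
\begin{align*}
\frac{d}{dt}\|p_t\|_2^2={}&-\sum_{\bm n,r}q_r(\bm n)[p_t(\bm n+\bnu_r)-p_t(\bm n)]^2\\
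&+\sum_{\bm n,r}[q_r(\bm n-\bnu_r)-q_r(\bm n)]\,p_t(\bm n)^2 .
\end{align*}
The second sum is at most $C\|p_t\|_2^2$. For $t\le t_1$, all but exponentially little mass lies in a compact interior set, near which $q_r\ge cV$. Exponentially small errors can be absorbed because $\|p_t\|_2^2\ge(V+1)^{-d}$. Put $W=V^{d/2}\|p_t\|_2^2$ and $E=V^{1+d/2}\|\nabla p_t\|_2^2$, with $\nabla$ the lattice gradient. Since the $\bnu_r$ generate $\mathbb Z^d$, we obtain $\dot W\le-cE+CW$. Nash's inequality on $\mathbb Z^d$,
\[
\|p\|_2^{2+4/d}\le C\|\nabla p\|_2^2\,\|p\|_1^{4/d},
\]
gives $E\ge cW^{1+2/d}$. Therefore
\begin{equation}
\sup_{t_0\le t\le t_1}W\le C,\qquad\int_{t_0}^{t_1}E\,dt\le C .
\label{eq:nash}
\end{equation}

Spread each atom of $\sqrt V[\bX_t-\bm\phi_t(\bx_V)]$ uniformly over its cell of side $V^{-1/2}$, and call the resulting density $\varphi_t$. Its differential entropy is $H(p_t)-\frac d2\ln V$, and $\|\varphi_t\|_2^2=W$. Its second moment is bounded, by the martingale decomposition of $\bX_t$ and Gr\"onwall's inequality. These two bounds control the differential entropy from below and above, uniformly on $[t_0,t_1]$. Furthermore,
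\[
\|\varphi_t(\cdot+\bm w)-\varphi_t\|_2\le C(|\bm w|+V^{-1/2})\sqrt E .
\]

Let $\bx_V\to\bx$ and fix $t$. Along any subsequence with $E\le M$, the Kolmogorov--Riesz compactness theorem and the central limit theorem show that $\varphi_t$ converges in $L^2_{\rm loc}$ to the Gaussian density with covariance $\bm\Sigma_t(\bx)$. At each point $\bm w$,
\[
|\varphi\ln\varphi|\le C\bigl(\varphi^{3/2}+|\bm w|\varphi+e^{-|\bm w|/2}\bigr).
\]
The $L^2$ and moment bounds make the right-hand side uniformly integrable, including at infinity. The entropies thus converge along such subsequences. By Eq.~\eqref{eq:nash}, the times with $E>M$ have measure at most $C/M$. Hence the entropies converge in $L^1(t_0,t_1)$.

We now average over $\bx_V$ using Eq.~\eqref{eq:mu}. Initial states outside the neighborhood of $\Gamma$ contribute $O(e^{-cV}\ln V)$. It follows that
\[
H(\bX_t\mid\bX_0)-\frac d2\ln(2\pi eV)\to S(t)
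\]
in $L^1_{\rm loc}(0,\infty)$. The left-hand side is nondecreasing in $t$ by Eq.~\eqref{eq:cmi}, and $S$ is continuous. The convergence therefore holds at every $t>0$, which proves $\Delta I^{(V)}(t)\to S(t)-S(\tref)$.

Finally, use coordinates that split the Jacobian at $P_j$ into its unstable block $\bm J_u$ and its stable block. With $\bm\Pi_t=\operatorname{diag}(e^{-t\bm J_u},\bm 1)$, Eq.~\eqref{eq:cov} shows that $\bm\Pi_t\bm\Sigma_t\bm\Pi_t^{\mathsf T}$ tends to a positive definite block-diagonal matrix. Since $\operatorname{tr}\bm J_u=\Lambda_j$, we have $\frac12\ln\det\bm\Sigma_t(P_j)=\Lambda_jt+O(1)$. Averaging with the weights in Eq.~\eqref{eq:mu} gives Eq.~\eqref{eq:main} and completes the proof of Theorem~2.

\begin{thebibliography}{99}
\bibitem{MS} K. Matsumoto and S.-i. Sasa, Information-theoretic characterization of macroscopic chaos emerging from the chemical master equation, arXiv:2609.11340.
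\bibitem{ER} J.-P. Eckmann and D. Ruelle, Rev. Mod. Phys. {\bf 57}, 617 (1985).
\bibitem{CY} W. Cowieson and L.-S. Young, Ergodic Theory Dynam. Systems {\bf 25}, 1115 (2005).
\bibitem{SH} E. Stone and P. Holmes, SIAM J. Appl. Math. {\bf 50}, 726 (1990).
\bibitem{Bakhtin} Y. Bakhtin, Probab. Theory Relat. Fields {\bf 150}, 1 (2011).
\bibitem{BCP} Y. Bakhtin, H.-B. Chen, and Z. Pajor-Gyulai, Rare transitions in noisy heteroclinic networks, arXiv:2205.00326. Weights inversely proportional to the expansion rates, as in Eq.~\eqref{eq:mu}, are discussed there for planar diffusions.
\bibitem{ML} R. M. May and W. J. Leonard, SIAM J. Appl. Math. {\bf 29}, 243 (1975).
\bibitem{AGH} J. Guckenheimer and P. Holmes, Math. Proc. Cambridge Philos. Soc. {\bf 103}, 189 (1988); D. Armbruster, J. Guckenheimer, and P. Holmes, Physica D {\bf 29}, 257 (1988). We borrow from these works the use of saddle-to-sink connections inside invariant subspaces.
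\bibitem{Wilhelm} T. Wilhelm, J. Math. Chem. {\bf 27}, 71 (2000).
\bibitem{Plesa} T. Plesa, Mapping dynamical systems into chemical reactions, arXiv:2406.03473.
\bibitem{EK} S. N. Ethier and T. G. Kurtz, {\it Markov Processes: Characterization and Convergence} (Wiley, New York, 1986), Chap.~11.
\bibitem{DN} R. W. R. Darling and J. R. Norris, Probab. Surv. {\bf 5}, 37 (2008).
\bibitem{Ruelle} D. Ruelle, Bol. Soc. Bras. Mat. {\bf 9}, 83 (1978).
\bibitem{Posner} E. C. Posner, IEEE Trans. Inf. Theory {\bf 21}, 388 (1975).
\bibitem{JPS} R. A. Johnson, K. J. Palmer, and G. R. Sell, SIAM J. Math. Anal. {\bf 18}, 1 (1987).
\bibitem{Fenichel} N. Fenichel, J. Differential Equations {\bf 31}, 53 (1979); K. Sakamoto, Proc. Roy. Soc. Edinburgh A {\bf 116}, 45 (1990).
\bibitem{Conley} C. Conley, {\it Isolated Invariant Sets and the Morse Index} (American Mathematical Society, Providence, 1978).
\bibitem{FW} M. I. Freidlin and A. D. Wentzell, {\it Random Perturbations of Dynamical Systems}, 3rd ed. (Springer, Berlin, 2012).
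\bibitem{Nash} J. Nash, Amer. J. Math. {\bf 80}, 931 (1958); E. A. Carlen, S. Kusuoka, and D. W. Stroock, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 23}, 245 (1987).
\end{thebibliography}

\end{document}
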